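\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}{Algorithm}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\F{\mathbb F}
\def\cK{\mathcal K}\def\cR{\mathcal R}\def\cP{\mathcal P}\def\cI{\mathcal I}
\def\cE{\mathcal E}\def\cL{\mathcal L}\def\cG{\mathcal G}\def\cZ{\mathcal Z}
\def\fm{\mathfrak m}\def\La{\Lambda}\def\ep{\varepsilon}
\def\rd{\,\mathrm d}\def\tr{\operatorname{tr}}\def\av{\operatorname{av}}

\begin{document}

\title{Exact asymptotic loss of decentralized feedback controls in mean-field
linear quadratic problems with an unstable mean}
\author{Claude}
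\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ linear agents with nondegenerate additive noise, whose dynamics are coupled through the mean of their states. They minimize a quadratic social cost, and each agent observes only its own state. Under standard stabilizability and detectability conditions, we treat the case where the optimal local feedback leaves the mean exponentially unstable. We find the exact asymptotics of the least loss relative to centralized control, allowing nonlinear, history-dependent and randomized strategies.

On the horizon $\frac\theta2\log N$, with the stationary Riccati terminal weights, the loss converges to a step function $c(\theta)$ away from its jumps. The long-run loss per unit time is asymptotic to $2\kappa/\log N$, where $\kappa=\lim_{\theta\to\infty}c(\theta)/\theta\in(0,\infty)$. The function $c$ is the value of a scheduling problem with one clock for each unstable eigenvalue, and linear strategies attain both limits. Finally, we compute $\kappa$ in closed form for a class of symmetric systems of any dimension.
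\end{abstract}

\noindent{\bf Keywords:} Mean-field linear quadratic problem, decentralized feedback, exact convergence rate, Riccati equation, nonclassical information

\medskip
\noindent{\bf AMS subject classification:} 93E20, 49N10, 93A14, 93B52

\section{Introduction}

A mean-field linear quadratic problem (MF-LQ problem, for short) is solved by two Riccati equations, and its optimal feedback has the form $u=K(x-\E[x])+\widehat K\E[x]$; see Yong \cite{Yong}. Y.~Wang \cite{Wang} turned this formula into a discrete feedback with convergence rates on a fixed horizon. In that algorithm the mean is computed first, and is then fed to every path.

When such a feedback is given to $N$ interacting agents, it requires no communication. It is asymptotically socially optimal under suitable conditions \cite{HCM}, and its loss per agent is $O(1/N)$ on a fixed horizon \cite{AM,HY}. On long horizons there is an obstacle. The difference between the true mean and the precomputed one is governed by a matrix $M$ which contains $K$ instead of $\widehat K$, and neither Riccati equation makes $M$ stable. The infinite-horizon results of \cite{WZ,WZZ} assume that $M$, shifted by half the discount rate, is Hurwitz. By \cite[Theorem 2.5]{WZ}, this is necessary for that particular feedback.

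Uniform-in-time comparisons of the centralized $N$-agent optimum with its limit are given in \cite{BJ}. For finite-state games, \cite{YGH} gives examples where the mean-field policy fails after a time of order $\log N$. These works do not determine what the \emph{best} decentralized strategy achieves when $M$ is unstable. The agents can signal through the mean, so linear strategies cannot be presumed optimal \cite{Wit}.

This work answers that question. Consider
\begin{equation}\label{sde}
\rd x_i=(Ax_i+\bar A\bar x+Bu_i)\rd t+\sigma\rd W_i,\qquad x_i(0)=x_0\in\R^n,\quad 1\le i\le N,
\end{equation}
where the $W_i$ are independent $n$-dimensional Brownian motions and $u_i(t)\in\R^m$. A bar over a process denotes its average over the agents, and $\av_i$ also denotes this average. The cost is
\begin{align*}
\mathcal J_T(u)=\E\Big[&\int_0^T\Big(\av_i\big(\langle Qx_i,x_i\rangle+\langle Ru_i,u_i\rangle\big)+\langle\bar Q\bar x,\bar x\rangle+\langle\bar R\bar u,\bar u\rangle\Big)\rd t\\
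&+\av_i\langle Px_i(T),x_i(T)\rangle+\langle(\Pi-P)\bar x(T),\bar x(T)\rangle\Big],
\end{align*}
where $P,\Pi$ solve the algebraic Riccati equations \eqref{are}. Let $\mathcal J_T^*$ be its minimum under full information.

\medskip
\noindent{\bf Problem (D-LQ).} Over all decentralized strategies, find
\[
\Gamma_N(T)=\inf_u\big(\mathcal J_T(u)-\mathcal J_T^*\big),\qquad
\gamma_N=\inf_u\limsup_{T\to\infty}\frac{\mathcal J_T(u)-\mathcal J^*_T}{T}.
\]

Suppose that the standard assumption (A) below holds and that $M$ has an eigenvalue with positive real part. Theorem \ref{main} states that
\[
\Gamma_N\big(\tfrac\theta2\log N\big)\to c(\theta)\ \text{ except at isolated }\theta,\qquad \gamma_N\log N\to2\kappa .
\]
Here $c$ and $\kappa$ come from a deterministic problem which does not involve $N$. Complex, repeated and purely imaginary eigenvalues are all allowed. For instance, let $A$ be symmetric, $\bar A=\alpha I$ and $B=R=\sigma=I$, and let $\lambda_1,\dots,\lambda_d$ be the positive eigenvalues of $M$. Then
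\[
\gamma_N\sim\frac{4(\lambda_1^3+\dots+\lambda_d^3)}{\alpha^2\log N}.
\]

The proof has three parts. Firstly, we turn a schedule into a linear feedback which departs from the usual one only in short bursts. Secondly, we show that every linear feedback of bounded cost, whatever its memory, produces a schedule in the limit. The clocks are the logarithms of the large singular values of the closed loop. Thirdly, we show that a nonlinear strategy can be replaced by a linear one. For this we smooth the average control by the noise of the agents, and bound the sensitivity of the resulting closed loop by counting zeros of holomorphic maps.

Some ingredients are borrowed. The use of time-varying and sampled feedback to overcome decentralization goes back to \cite{AndM,KY}. Combining Taylor approximation with B\'ezout's theorem is Yomdin's idea \cite{Yom}. The lower bound in Example \ref{ex} adapts the computation of quasi-potentials of gradient systems \cite{FW}.

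Section \ref{pre} fixes the setting and introduces three auxiliary problems. Section \ref{rate} proves the main theorem, and then gives an algorithm and an example.

\section{Preliminaries}\label{pre}

\subsection{Notations and the loss of a strategy}

Put $\widehat\varphi=\varphi+\bar\varphi$ for $\varphi=A,Q,R$. We assume the following.

\medskip
\noindent{\bf (A)} $\sigma$ is invertible; $Q,\widehat Q\ge0$; $R,\widehat R>0$; $(A,B)$ and $(\widehat A,B)$ are stabilizable; $(Q,A)$ and $(\widehat Q,\widehat A)$ are detectable.

\medskip
After linear changes of the state and the control, \emph{we take $\sigma=I$ and $R=I$}. Let $P,\Pi$ be the stabilizing solutions of
\begin{equation}\label{are}
A^\top P+PA-PBB^\top P+Q=0,\qquad
\widehat A^\top\Pi+\Pi\widehat A-\Pi B\widehat R^{-1}B^\top\Pi+\widehat Q=0 .
\end{equation}
Set
\[
K=-B^\top P,\qquad \widehat K=-\widehat R^{-1}B^\top\Pi,\qquad A_K=A+BK,\qquad M=A_K+\bar A .
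\]
The matrices $A_K$ and $\widehat A+B\widehat K$ are Hurwitz, and $(M,B)$ is stabilizable. The unobservable subspace of $(\bar A,M)$ lies in the stable subspace of $M$, because $M=A_K$ on it.

\medskip
\noindent{\bf (U)} $M$ has $d\ge1$ eigenvalues with positive real parts $\lambda_1,\dots,\lambda_d$, counted with multiplicity.

\medskip
Let $U_\lambda$ be the real spectral subspace of $M$ for the eigenvalues with real part $\lambda$. Put $U=\bigoplus_{\lambda>0}U_\lambda$, and let $\pi$ be the spectral projection onto $U$. A subspace of $U$ is \emph{graded} if it is the sum of its intersections with the $U_\lambda$. A basis $Z=(z_1,\dots,z_d)$ of $U$ is \emph{graded} if $z_j\in U_{\lambda_j}$.

We write $\|\cdot\|$ for $L^2$ norms in time and for operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Constants $C$ may change from line to line. They never depend on $N$ or on the large parameter $\La$ below.

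From its own state and control, agent $i$ can compute
\[
y_i(t)=x_i(t)-x_0-\int_0^t(Ax_i+Bu_i)\rd s=\int_0^t\bar A\bar x\rd s+W_i(t).
\]
A \emph{decentralized strategy} is a weak solution of \eqref{sde} with $\E\int_0^T|u_i|^2\rd t<\infty$ on finite horizons and $u_i(t)=\phi_i(t,\zeta,y_i)$. Here the $\phi_i$ are arbitrary Borel nonanticipative maps. The seed $\zeta$ takes values in a Polish space, is known to all agents at time zero, and is independent of the noises. This class contains every square-integrable feedback of the sampled past of $x_i$, since then $y_i$ determines $x_i$ recursively.

Put $v_i=u_i-Kx_i$. Then
\begin{equation}\label{mean}
\rd\bar x=(M\bar x+B\bar v)\rd t+\rd\bar W=(A_K\bar x+B\bar v)\rd t+\rd\bar y .
\end{equation}

\begin{lemma}\label{loss}
Let {\rm(A)} hold. The loss $\cE_T=\mathcal J_T(u)-\mathcal J_T^*$ equals
\begin{equation}\label{E}
\cE_T=\E\int_0^T\Big(\av_i|v_i-\bar v|^2+|\widehat R^{1/2}(\bar u-\widehat K\bar x)|^2\Big)\rd t .
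\end{equation}
The numbers $\Gamma_N(T)$ and $\gamma_N$ do not depend on $x_0$, and $\gamma_N\ge\Gamma_N(T)/T$ for all $T>0$. If $x_0=0$, then
\begin{equation}\label{energy}
\E\big[\|\bar x\|^2+\|\bar v\|^2\big]\le C(\cE_T+T/N).
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\av_i\langle P(x_i-\bar x),x_i-\bar x\rangle+\langle\Pi\bar x,\bar x\rangle$ and complete squares. This gives \eqref{E}. Estimate \eqref{energy} follows because $\widehat A+B\widehat K$ is Hurwitz.

Given a time $s$, subtract from $(x_i,u_i)_i$ the noise-free trajectory of the feedback $K(x_i-\bar x)+\widehat K\bar x$ started at $(x_i(s))_i$. The integrand of \eqref{E} is unchanged after time $s$. The result is a decentralized strategy with zero initial states, whose seed is $\zeta$ together with all the $y_j$ up to time $s$. Hence every interval of length $T$ carries a loss of at least $\Gamma_N(T)$. For $s=0$ the operation is reversible, which gives the independence of $x_0$.
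\end{proof}

From now on $x_0=0$, and (A), (U) are in force.

\subsection{Three auxiliary problems}

A \emph{kernel} on $[0,T]$ is an operator $(\cK Y)(t)=\int_0^tk(t,s)Y(s)\rd s$ with a square-integrable $\R^{m\times n}$-valued $k$. Put $b(t)^2=\int_0^t\tr(kk^\top)(t,s)\rd s$, so that $\|\cK\|_2^2=\int_0^Tb^2$. For an input $f\in L^2(0,T;\R^n)$, consider the closed loop
\begin{equation}\label{loop}
X'=MX+Bv+f,\qquad X(0)=0,\qquad Y=\bar AX+f,\qquad v=\cK Y .
\end{equation}
Let $(\cR g)(t)=\int_0^te^{A_K(t-s)}g(s)\rd s$. Then $\|\cR\|\le C$, $\|\cR\|_2^2\le CT$, and
\[
X=\cR(I+B\cK)Y,\qquad \Delta_\cK Y=f,\qquad\text{where }\ \Delta_\cK=I-\bar A\cR(I+B\cK).
\]
In particular, using Gronwall's inequality for the second bound,
\begin{equation}\label{apriori}
|X(t)|\le C(1+\|\cK\|)\|Y\|_{L^2(0,t)},\qquad \|\Delta_\cK^{-1}\|\le2e^{C(1+\|\cK\|)^2T}.
\end{equation}

\noindent{\bf Problem (K).} Find $\cL(T,G)=\inf\{\|\cK\|_2^2:\ \cK\text{ a kernel on }[0,T],\ \|\Delta_\cK^{-1}\|\le G\}$.

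\medskip
The second problem assigns a price to each of the finitely many relations $\cP\subset\{1,\dots,d\}^2$.

\medskip
\noindent{\bf Problem (S).} Choose graded bases $Z,Z'$, a time $t_1>0$ and $V\in L^2(0,t_1;\R^{m\times d})$. Let $\Phi(t)=e^{Mt}Z$ for $t\le0$, and $\frac{\rd}{\rd t}\Phi=M\Phi+BV$ on $[0,t_1]$. Require that, for every $i$, the $i$th column of $\pi\Phi(t_1)$ lie in $\operatorname{span}\{z'_j:(j,i)\in\cP\}$. Find the infimum $p(\cP)$ of the action
\[
\int_0^{t_1}\tr\big(V\cI^{-1}V^\top\big)\rd t,\qquad \cI(t)=\int_{-\infty}^t(\bar A\Phi)^\top\bar A\Phi\rd s .
\]

The matrix $\cI$ is positive definite because $U$ is observable. It is the Fisher information of one agent about the amplitudes of the columns of $\Phi$. By stabilizability, $p(\cP)\le p(\emptyset)<\infty$.

\medskip
\noindent{\bf Problem (C).} There are $d$ clocks $a_1,\dots,a_d$, which start at $0$. Clock $j$ runs at speed $\lambda_j$. At finitely many times one may pay $p(\cP)$ and perform the simultaneous update
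\[
a_j\ \leftarrow\ \max\big(\{0\}\cup\{a_i:(j,i)\in\cP\}\big),\qquad 1\le j\le d .
\]
Find the least total payment $c(\theta)$ which keeps all clocks at most $1$ on $[0,\theta]$.

\medskip
The function $c$ is nondecreasing, and its values are sums of numbers from a fixed finite set. So it is a step function with finitely many jumps on bounded intervals. It is superadditive because the updates are monotone. Hence
\[
\kappa=\lim_{\theta\to\infty}c(\theta)/\theta=\sup_{\theta>0}c(\theta)/\theta\le p(\emptyset)\max_j\lambda_j .
\]
If the ceiling $1$ is replaced by $\beta>0$, the value becomes $c(\theta/\beta)$.

\section{The exact rate for Problem (D-LQ)}\label{rate}

\subsection{From schedules to kernels}

A \emph{block} is a kernel on a bounded interval with the following property. If $f=0$ on that interval, the map $\Psi$ from the initial to the final state of the closed loop satisfies $\pi\Psi(I-\pi)=0$. We call $\pi\Psi|_U$ its \emph{transfer} and $\|\cK\|_2^2$ its \emph{cost}. When blocks are concatenated, transfers multiply and costs add. Let $\mathfrak F$ be the product of the manifolds of complete flags of the spaces $U_\lambda$, $\lambda>0$. It is compact and connected.

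\begin{lemma}\label{block}
Let $\ep>0$.

{\rm(i)} For every $\cP$ there is a block of cost at most $p(\cP)+\ep$ whose transfer, in suitable graded bases, has a matrix supported in $\cP$.

{\rm(ii)} Fix $\mathfrak y\in\mathfrak F$. Every $\mathfrak x\in\mathfrak F$ is carried to $\mathfrak y$ by the transfer of a block of cost at most $\ep$. This transfer preserves each $U_\lambda$, and the length of the block is bounded uniformly in $\mathfrak x$.
\end{lemma}

\begin{proof}
(i) Work for a moment modulo the unobservable subspace, and put $q_a(x)=\|\bar Ae^{M\cdot}x\|_{L^2(-a,0)}$ for $a\ge1$. Then $q_a(x)\ge|x|/C$ and $q_a(\pi x)\le C|x|$. Hence $q_a((I-\pi)x)\le Cq_a(x)$.

If $q_a(x)$ stays bounded as $a\to\infty$, observability gives $e^{Ms}x\to0$ as $s\to-\infty$, so $x\in U$. By monotonicity and compactness, $q_a\to\infty$ uniformly on the unit sphere of $\ker\pi$. Therefore there are linear maps $O_a:L^2(-a,0)\to\R^n$ with $\|O_a\|\to0$ and $O_a(\bar Ae^{M\cdot}x)=(I-\pi)x$ modulo the unobservable subspace.

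Take $(\Phi,V)$ nearly optimal in Problem (S). Let $\cI_r$ be defined as $\cI$, with lower limit $-r$. For $a\ge r$, set $v=0$ on $[-a,0]$ and
\[
v(t)=V(t)\cI_r(t)^{-1}\int_{-r}^t(\bar A\Phi(s))^\top\big[Y(s)-\bar Ae^{Ms}O_aY\big]\rd s,\qquad0\le t\le t_1 .
\]
Suppose that $X(0)=Z\xi+x_-$ with $x_-\in\ker\pi$. Then the closed loop is solved by $X=\Phi\xi+e^{Mt}x_-$ and $v=V\xi$. So this is a block, and its transfer has the required form in the bases $e^{-Ma}Z$ and $Z'$. Its cost tends to the action when first $a\to\infty$ and then $r\to\infty$.

(ii) Let $g$ be a linear map preserving each $U_\lambda$. Compute $\pi X$ from $Y$ during one unit of time, and steer during the next one. This gives a block with transfer $e^{2M}g$ and cost at most $C|g-I|^2$. Thus we can pass from $\mathfrak x$ to $e^{2M}\mathfrak y$ at cost $C\operatorname{dist}(\mathfrak x,\mathfrak y)^2$, for any $\mathfrak x,\mathfrak y$.

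On $U_\lambda$ write $M=\lambda I+M_s+M_n$, where $M_s$ is semisimple with imaginary spectrum, $M_n$ is nilpotent, and they commute. In Pl\"ucker coordinates $e^{M_nt}\mathfrak y$ is polynomial in $t$, so it has the same limit at $+\infty$ and $-\infty$. Choose $t\to\infty$ along a sequence on which all the $e^{M_st}$ tend to $I$. Then $\operatorname{dist}(e^{Mt}\mathfrak y,e^{-Mt}\mathfrak y)\to0$.

So from $e^{2M}\mathfrak y$ we can flow freely to $e^{Mt}\mathfrak y$, pass to $e^{M(2-t)}\mathfrak y$ at arbitrarily small cost, and flow freely to $\mathfrak y$. The infimum of the costs from $\mathfrak x$ to $\mathfrak y$ is therefore at most $C\operatorname{dist}(\mathfrak x,\mathfrak y)^2$. Subdividing a path shows that it is zero. For the uniformity, first pass from $\mathfrak x$ to $e^{2M}\mathfrak x_0$, with $\mathfrak x_0$ in a fixed fine finite net.
\end{proof}

\begin{lemma}\label{upper}
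If $\theta>0$ and $0<\beta<\beta'$, then $\limsup_{\La\to\infty}\cL(\theta\La,e^{\beta'\La})\le c(\theta/\beta)$.
\end{lemma}

\begin{proof}
Take an optimal schedule on $[0,\theta]$ with ceiling $\beta$. For an update at time $u$, place near the time $u\La$ a block from Lemma \ref{block}(ii), followed by a block from Lemma \ref{block}(i). Elsewhere the kernel is zero. The blocks have bounded lengths, and their total cost is as close to $c(\theta/\beta)$ as we wish.

For a graded basis $Z$ and clocks $a$, define the box $\{\sum_j\xi_jz_j:|\xi_j|\le e^{a_j\La}\}$. Order the clocks within each $U_\lambda$ decreasingly, so that $Z$ defines a point of $\mathfrak F$. We claim that, for $\|f\|\le1$, the vector $\pi X$ lies between the blocks in $e^{o(\La)}$ times such a box. Its clocks are those of the schedule, and its basis is well conditioned and independent of $f$.

Free flow for a time $u\La$ multiplies $U_\lambda$ by $e^{\lambda u\La}$ and by a matrix of polynomial size. Apply the Gram--Schmidt process to the image basis in the above order. The old box is then mapped into $e^{o(\La)}$ times the new one. So is the contribution of $f$ during this time, since the clocks are nonnegative.

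At an update, choose the first block to carry the current flags to those of the input basis of the second block. Up to constants, the first block then maps the box into the box in that basis, and the second performs the update. The input adds $O(1)$ during the blocks. This proves the claim.

The component $(I-\pi)X$ does not affect $\pi X$ at the ends of the blocks, and it grows at most polynomially between them. Hence $\sup|X|\le e^{(\beta+o(1))\La}$, and the same bound holds for $\|Y\|$.
\end{proof}

\subsection{From kernels to schedules}

Let $\|\cK\|_2^2\le e_0$. In this subsection constants may depend on $e_0$. For an input of \eqref{loop} put
\[
\|f\|_{(t)}^2=\|f\|^2+\int_0^t|\bar AX|^2\rd s .
\]
By \eqref{apriori},
\begin{equation}\label{basic}
|X(t)|\le C\|f\|_{(t)},\qquad|v(t)|\le\sqrt2\,b(t)\|f\|_{(t)} .
\end{equation}
Thus $\log\|f\|_{(t)}$ is nondecreasing and uniformly Lipschitz in $t$. A \emph{gap} is an interval $[\mu,\mu']$, $0<\mu<\mu'$, containing no $\lambda_j$. Given a gap, let $\pi'$ be the spectral projection for the real parts above it.

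\begin{lemma}\label{dich}
For each gap there are $c_0,C>0$ with the following properties.

{\rm(i)} If $\int_s^tb^2\le c_0$ and $s\le r\le t$, then
\[
\|f\|_{(r)}\le C\big(e^{\mu(r-s)}\|f\|_{(s)}+e^{-\mu'(t-r)}|\pi'X(t)|\big).
\]

{\rm(ii)} Let $\mu'<\min_j\lambda_j$, $1\le s\le t$ and $\int_{s-1}^tb^2\le c_0$. Then $\|f\|_{(t)}\ge C^{-1}e^{\mu'(t-s)}\|f\|_{(s)}$ on a $d$-dimensional space of inputs.
\end{lemma}

\begin{proof}
(i) Let $w(r)$ be the bracket on the right, and $S=\sup_{[s,t]}\|f\|_{(r)}/w(r)$. We have
\[
X(r)=e^{M(r-s)}(I-\pi')X(s)+e^{M(r-t)}\pi'X(t)+\int_s^tG(r-r')(Bv+f)(r')\rd r',
\]
where $G(\tau)=e^{M\tau}(I-\pi')$ for $\tau>0$ and $G(\tau)=-e^{M\tau}\pi'$ for $\tau<0$. Since $\mu\le w'/w\le\mu'$, there is $\delta>0$ with $|G(r-r')|w(r')\le Ce^{-\delta|r-r'|}w(r)$. Using $w\ge\|f\|$ and \eqref{basic}, we get $|X|\le C(1+\sqrt{c_0}S)w$. Integration gives $S\le C(1+\sqrt{c_0}S)$, which proves (i) for small $c_0$.

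(ii) For $z\in U$ take $f(r)=e^{M(r-s)}z$ on $[s-1,s]$, and $f=0$ elsewhere. Then $\|f\|_{(s)}\le C|z|$ and $|X(s)-z|\le C\sqrt{c_0}|z|$. Project the above formula at $r=s$ by $\pi'=\pi$, and use (i). This gives
\[
|\pi X(s)|\le Ce^{-\mu'(t-s)}|\pi X(t)|+C\sqrt{c_0}\|f\|_{(s)} .
\]
For small $c_0$, the assertion follows from \eqref{basic}.
\end{proof}

\begin{lemma}\label{lower}
If $\theta,\beta>0$, then $\liminf_{\La\to\infty}\cL(\theta\La,e^{\beta\La})\ge c(\theta/\beta)$.
\end{lemma}

\begin{proof}
Take a sequence $\La\to\infty$ and feasible kernels with convergent costs. All limits below are taken along one free ultrafilter on this sequence. Inputs and spaces of inputs are sequences indexed by $\La$. Let $\fm$ be the weak limit on $[0,\theta]$ of the images of $b(t)^2\rd t$ under $t\mapsto t/\La$. In five steps we construct a schedule with ceiling $\beta$ and payment at most $\fm[0,\theta]$.

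\medskip\noindent{\bf (1) Growth of one input.}
Put $\nu_f(u)=\lim\La^{-1}\log(\|f\|_{(u\La)}/\|f\|)$. This function is nondecreasing and Lipschitz, with values in $[0,\beta]$. If $s<r<t$ and $\fm[s,t]<c_0$, Lemma \ref{dich}(i) gives
\begin{equation}\label{max}
\nu_f(r)\le\max\{\nu_f(s)+\mu(r-s),\ \nu_f(t)-\mu'(t-r)\}.
\end{equation}
At a point of differentiability which is not an atom of $\fm$, this excludes every slope inside a gap. Hence $\nu_f'\in\Sigma:=\{0,\lambda_1,\dots,\lambda_d\}$ almost everywhere.

Fix one gap between each two consecutive elements of $\Sigma$, and let $c_0$ be the least of their constants. Cut $[0,\theta]$ at the finitely many atoms of mass at least $c_0/2$. Locally inside each resulting interval, \eqref{max} forbids $\nu_f'$ to cross a gap downwards. So every $\nu_f$ is convex on each of these intervals.

\medskip\noindent{\bf (2) Singular values.}
The form $\|\cdot\|_{(t)}^2$ is the identity plus a compact nonnegative form. Let $s_j(t)^2$ be its $j$th largest eigenvalue, and put
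\[
\ell_j(u)=\lim\La^{-1}\log s_j(u\La)\in[0,\beta],\qquad L_j=\ell_1+\dots+\ell_j .
\]
Only finitely many $\ell_j$ are nonzero. Indeed, take a gap below $\min\lambda_j$, and split $[0,\theta\La]$ into boundedly many intervals with $\int b^2\le c_0$. The inputs for which $\pi X$ vanishes at all endpoints form a space of bounded codimension. For them Lemma \ref{dich}(i) gives $\nu_f'\le\mu$, hence $\nu_f=0$. Now use the min--max principle.

For a $j$-dimensional space $\F$ of inputs, define $\nu_\F$ as $\nu_f$, with volumes in place of lengths. Then $L_j(u)=\max_\F\nu_\F(u)$. The maximum is attained at the span $\F_j$ of the first $j$ eigenvectors at time $u\La$.

Let $[s,t]$ lie in an interval of Step (1). Choose a basis $f_1,\dots,f_j$ of $\F$ which is orthogonal for both $\|\cdot\|_{(s\La)}$ and $\|\cdot\|_{(t\La)}$. By Hadamard's inequality,
\begin{equation}\label{had}
\nu_\F(r)-\nu_\F(s)\le\sum_i\big(\nu_{f_i}(r)-\nu_{f_i}(s)\big),\qquad s\le r\le t,
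\end{equation}
with equality at $r=s$ and $r=t$. Hence $\nu_\F$ is convex there, and so is $L_j$.

Let $L_j$ be differentiable at an interior point $u$. The convex function $\nu_{\F_j}$ touches $L_j$ from below at $u$, so it has the same derivative. Apply \eqref{had} on $[u-\delta,u+\delta]$. For each $i$, the mean slopes of $\nu_{f_i}$ on the two halves differ by $o(1)$ as $\delta\to0$, and an element of $\Sigma$ lies between them. So $L_j'(u)$ is a sum of $j$ elements of $\Sigma$. Consequently we can cut the intervals of Step (1) into finitely many \emph{pieces} on which all the $\ell_j$ are affine.

\medskip\noindent{\bf (3) The states on one piece.}
Let $u$ be an interior point of a piece $[s,t]$, with $\fm\{u\}=0$. Let $J$ be the number of positive $\ell_j(u)$, and let $j\le J$. The convex function $\nu_{\F_j}$ touches the affine function $L_j$ from below at $u$, so they agree on $[s,t]$. Then \eqref{had} forces each $\nu_{f_i}$ to be affine, and equality holds for all $r$.

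Thus Hadamard's inequality for this basis is sharp up to a factor $e^{o(\La)}$ at each time $r\La$. For $\lambda\in\Sigma$, let $\F_{j,\lambda}$ be the span of the $f_i$ of slope $\lambda$. It follows that $\nu_f$ has slope $\lambda$ on $[s,t]$ for every nonzero $f\in\F_{j,\lambda}$.

Normalize such an $f$ by $\|f\|_{(u\La)}=1$. Then $\|f\|\to0$, and $v(u\La+\cdot)\to0$ locally in $L^2$. Hence $X(u\La+r)\to e^{Mr}z$ locally uniformly. We call $z$ the \emph{limit state} of $f$. Apply Lemma \ref{dich}(i) on $[u\La,(u+\delta)\La]$, with small $\delta$ and a gap just above $\lambda$. The second term tends to zero, so $|e^{Mr}z|\le Ce^{\mu r}$ for $r\ge0$. Thus $z$ has no component with real part above $\lambda$.

If $\lambda>0$, apply the lemma also on $[(u-\delta)\La,u\La]$, with a gap just below $\lambda$. Now the first term tends to zero, and $\lim\|f\|_{(u\La+r)}\le Ce^{\mu'r}$ for $r\le0$. Hence $z\in U_\lambda$, and $\bar AX(u\La+\cdot)\to\bar Ae^{M\cdot}z$ in $L^2(-\infty,0)$.

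If $\lambda=0$, then $x(r)=e^{Mr}z$ is bounded for $r\le0$. It solves $x'=A_Kx+\bar Ax$ with $\bar Ax\in L^2(-\infty,0)$, so it tends to zero at $-\infty$. Thus $z\in U$, and therefore $z=0$.

Now take a $\|\cdot\|_{(u\La)}$-orthonormal basis of each $\F_{j,\lambda}$. For positive slopes, the inner products converge to those of the limit states in the norm $\|\bar Ae^{M\cdot}z\|_{L^2(-\infty,0)}$ of $U$. These limit states are independent. The vectors of slope zero are asymptotically orthogonal to the others. So the union of these bases is uniformly well conditioned.

Let $U^j$ be the space of limit states of the $\|\cdot\|_{(u\La)}$-bounded inputs in $\F_j$. We have shown that $U^j$ is graded, and that
\[
\dim(U^j\cap U_\lambda)=\dim\F_{j,\lambda}\quad(\lambda>0),\qquad L_j'=\sum_{\lambda>0}\lambda\dim(U^j\cap U_\lambda).
\]
Moreover $U^{j-1}\subset U^j$, with codimension at most one. So either $U^j=U^{j-1}$ and $\ell_j'=0$, or one direction of some $U_\lambda$ is added and $\ell_j'=\lambda$.

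\medskip\noindent{\bf (4) The clocks.}
We claim that $U^J=U$. The space $\F_{J,0}\oplus\F_J^\perp$ has codimension $\dim U^J$. For $f=f_0+f_\perp$ in it,
\[
\|f_\perp\|_{(u\La)}\le e^{o(\La)}\|f\|,\qquad
\|f_0\|_{(u\La)}\le e^{o(\La)}\|f_0\|_{(s\La)}\le e^{o(\La)}\|f\|_{(s\La)} .
\]
So $\nu_f$ is constant on $[s,u]$. By Lemma \ref{dich}(ii), there is a $d$-dimensional space on which $\nu_f(u)>\nu_f(u-\delta)$. Hence $\dim U^J\ge d$.

Thus exactly $d$ of the $\ell_j$ have positive slope on the piece. We can label them $a_1,\dots,a_d$ so that $a_i$ has slope $\lambda_i$. If $a_i=\ell_j$, choose $z_i\in(U^j\cap U_{\lambda_i})\setminus U^{j-1}$ as the limit state of a normalized $g_i\in\F_{j,\lambda_i}$. Then $Z=(z_i)$ is a graded basis, and $\nu_{g_i}(u)\ge a_i(u)$. Furthermore,
\begin{equation}\label{flag}
\|f\|_{(u\La)}=1,\ \ \nu_f(u)\ge\alpha>0\quad\Longrightarrow\quad
\lim X(u\La)\in\operatorname{span}\{z_i:a_i(u)\ge\alpha\}.
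\end{equation}
Indeed, let $j$ be the number of the $\ell_i(u)$ which are at least $\alpha$. Then the component of $f$ orthogonal to $\F_j$ tends to zero in $\|\cdot\|_{(u\La)}$.

\medskip\noindent{\bf (5) The updates.}
Take non-atoms $u<u'$ inside two consecutive pieces. In this step primes mark the objects of the later piece. We claim that
\begin{equation}\label{price}
p(\cP)\le\fm[u,u']\qquad\text{for}\qquad\cP=\{(j,i):a'_j(u')\ge a_i(u)\}.
\end{equation}
Set the inputs $g_i$ to zero after time $u\La$. Let $X_g,v_g$ be the matrices of their states and controls.

We build a competitor in Problem (S), starting from the basis $e^{-M}Z$. On $[0,1]$, use a control of size $o(1)$ to make $\Phi(1)-X_g(u\La)$ have columns of size $o(1)$ in the stable subspace. Then take $V(t)=v_g(u\La+t-1)$ for a time $(u'-u)\La$. During this time $\Phi-X_g$ is a stable free solution of $L^2$ norm $o(1)$. So $\cI$ is, as a quadratic form, $1+o(1)$ times the Gram matrix of the $g_i$ at the corresponding time. On the span of the $g_i$ we have $\|Y\|_{L^2(0,r)}\le(1+o(1))\|f\|_{(r)}$ for $r\ge u\La$. Since $v=\cK Y$, Bessel's inequality gives $\tr(V\cI^{-1}V^\top)\le(1+o(1))b^2$.

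At time $u'\La$, orthonormalize the $g_i$ in decreasing order of $a_i(u)$. The vector which replaces $g_i$ has $\nu(u')\ge\nu(u)\ge a_i(u)$, because the Gram matrix at time $u\La$ is well conditioned. By \eqref{flag}, its state is within $o(1)$ of $\operatorname{span}\{z'_j:(j,i)\in\cP\}$. Correct the $\pi$-components in one more unit of time, with final basis $e^MZ'$. As $\cI$ is nondecreasing, this adds $o(1)$ to the action. The target spans are nested, so the original columns also satisfy the terminal condition. This proves \eqref{price}.

Choose $u,u'$ close to the common endpoint $t_*$ of the two pieces. Then $(j,i)\in\cP$ implies $a'_j(t_*)\ge a_i(t_*)$, and the intervals $[u,u']$ for different endpoints are disjoint. Perform the update $\cP$ at each $t_*$. By induction, the clocks of this schedule never exceed the functions $a_i\le\beta$. Its payment is at most $\fm[0,\theta]$.
\end{proof}

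\subsection{From nonlinear strategies to kernels}

From now on $\La=\frac12\log N$.

\begin{lemma}\label{lin}
Let $\theta,e_0,\ep>0$ and $T=\theta\La$. For all sufficiently large $N$,
\[
\Gamma_N(T)<e_0\quad\Longrightarrow\quad\cL(T,N^{1/2+\ep})\le e_0+\ep .
\]
\end{lemma}

\begin{proof}
Take a strategy with $\cE_T<e_0$. Conditioning on the seed, we may suppose that $v_i=\varphi_i(y_i)$, with deterministic nonanticipative maps $\varphi_i$. Put $\omega=\log\log N$ and $(\mathsf Jg)(t)=\int_0^tg$. We write ``whp'' for ``with probability tending to one''. By \eqref{mean}, the common drift of the $y_i$ is
\[
h=\bar A\bar x=\bar A\cR(\rd\bar y+B\bar v),
\]
where $\cR\rd\bar y$ is defined by integration by parts. By \eqref{energy}, $\E[\|h\|^2+\av_i\|v_i\|^2]\le C$.

\medskip\noindent{\bf (1) The average control is nearly a smooth feedback.}
For a set $S$ of $\lfloor N/2\rfloor$ agents, let $S'$ be its complement and $N'=|S'|$. Subscripts denote averages over these sets. Given $\delta>0$, averaging over $S$ shows that some $S$ satisfies
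\[
\E\av_{i\in S'}\|v_i-\bar v\|^2+\delta|S|\,\E\|\bar v-\bar v_S\|^2\le(1+\delta)e_0 .
\]
Take $\delta=\ep/(4e_0)$. Then $\E\|\bar v-\bar v_{S'}\|^2\le\E\|\bar v-\bar v_S\|^2\le C/N$. By Markov's inequality, the event
\begin{equation}\label{event}
\av_{i\in S'}\|v_i-\bar v_S\|^2\le e_0+\ep/2
\end{equation}
has probability bounded away from zero.

Let $\mathbb W$ be Wiener measure for $y=(y_1,\dots,y_N)$. Put $\xi=\bar y_{S'}$, and let $\cG$ be generated by $\xi$ and the $y_i$, $i\in S$. The law of $y$ has, $\P$-almost surely, the density $\exp(N\int h\cdot\rd\bar y-\frac N2\|h\|^2)$ with respect to $\mathbb W$; see \cite[Chapter 7]{LS}.

In this expression replace $h$ by $\tilde h=\bar A\cR(\rd\bar y+B\bar v_S)$, and put zero where $\|\bar v_S\|=\infty$. We obtain a $\cG$-measurable density of a measure $\mathbb Q$ of mass at most one. The relative entropy of the law of $y$ with respect to $\mathbb Q$ is $\frac N2\E\|h-\tilde h\|^2\le C$. Hence $\P(y\in\mathcal A)\log(1/\mathbb Q(\mathcal A))\le C$ for every event $\mathcal A$. Consequently,
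\begin{equation}\label{contig}
\operatorname{ess\,sup}\mathbb W(\mathcal A_N\mid\cG)\to0\quad\Longrightarrow\quad\P(y\in\mathcal A_N)\to0 .
\end{equation}

Under $\mathbb W$, the processes $y_i-\xi$, $i\in S'$, are independent of $\cG$. They are Brownian motions with variance parameter $\vartheta=1-1/N'$ and pairwise correlation $-1/(N'-1)$. By Gebelein's inequality, which follows from the Hermite expansion, functions of two of them have correlation at most $1/(N'-1)$ in modulus. So for maps $\chi_i$ with values in a Hilbert space,
\begin{equation}\label{geb}
\operatorname{Var}_{\mathbb W}\big(\av_{S'}\chi_i(y_i)\mid\cG\big)\le\frac4N\av_{S'}\E_{\mathbb W}\big[\|\chi_i(y_i)\|^2\mid\cG\big].
\end{equation}

Let $\varphi_i^*$ be $\varphi_i$, switched off when $\int|\varphi_i|^2\rd t$ reaches $\omega N$. Then $v_i=\varphi_i^*(y_i)$ for all $i$, whp. For any continuous path $\eta$, let $\mathsf E_\eta$ be the expectation for $\varphi^*=\varphi^*_\iota(\eta+\widetilde W)$. Here $\iota$ is uniform in $S'$, and $\widetilde W$ is an independent Brownian motion with variance parameter $\vartheta$. Put
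\[
F(\eta)=\mathsf E_\eta\varphi^*,\qquad s(\eta)^2=\mathsf E_\eta\|\varphi^*\|^2 .
\]
Apply \eqref{geb} to $\|\varphi_i^*\|^2$, to $\varphi_i^*$, and to $\min\{\|\varphi_i^*-\bar v_S\|^2,N^{1/4}\}$. The three variances are at most $4\omega s(\xi)^2$, $4s(\xi)^2/N$ and $4N^{-1/2}$. In particular, if $s(\xi)>\omega$, then $\av_{S'}\|\varphi_i^*\|^2\ge\omega^2/2$ except with conditional probability $16/\omega$. Chebyshev's inequality and \eqref{contig} now show that, whp,
\begin{equation}\label{lln}
s(\xi)\le\omega,\qquad\|\bar v-F(\xi)\|^2\le4\omega^3/N,\qquad\|h\|+\|\bar v_S\|\le\omega/2 .
\end{equation}
They also show that on the event \eqref{event}, whp,
\begin{equation}\label{trunc}
\mathsf E_\xi\min\{\|\varphi^*-\bar v_S\|^2,N^{1/4}\}\le e_0+\ep/2+N^{-1/8}.
\end{equation}

By the Cameron--Martin formula,
\[
F(\eta+\mathsf Jg)=\mathsf E_\eta\Big[\varphi^*\exp\Big(\frac1\vartheta\int g\cdot\rd\widetilde W-\frac1{2\vartheta}\int g\cdot g\rd t\Big)\Big].
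\]
This is holomorphic in complex $g\in L^2$, and is bounded by $Cs(\eta)$ for $\|g\|\le1$. Its derivative at zero is the map $DF(\eta):g\mapsto\vartheta^{-1}\mathsf E_\eta[\varphi^*\int g\cdot\rd\widetilde W]$. It is causal, and Hilbert--Schmidt by Bessel's inequality. So it is a kernel.

In this formula for $DF(\xi)$, replace $\varphi^*$ by $\varphi^*-\bar v_S$. Split according to whether $\|\varphi^*-\bar v_S\|^2\le N^{1/4}$. By Bessel's inequality, the squared Hilbert--Schmidt norm of the first part is at most $\vartheta^{-1}$ times \eqref{trunc}. The second event has probability $O(N^{-1/4})$. H\"older's inequality, applied to each coordinate of $\varphi^*-\bar v_S$ in an orthonormal basis, bounds the Hilbert--Schmidt norm of the second part by $C\omega N^{-1/16}$. Thus, with probability bounded away from zero, \eqref{lln} holds and $\|DF(\xi)\|_2^2\le e_0+\ep$.

\medskip\noindent{\bf (2) Absorbing the error into the noise.}
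For continuous paths $\chi,w$ starting at zero, consider the equation
\[
g=\bar A\cR\big(\rd w+g+BF(\eta)\big),\qquad\eta=w-\chi+\mathsf Jg .
\]
The map $g\mapsto F(\eta)$ is causal and globally Lipschitz, because $s^2\le\omega N$. So Picard iteration gives a unique solution $g$, which is Borel in $(\chi,w)$. Put $\cK=DF(\eta)$. Call $(\chi,w)$ \emph{good} if
\[
\|g\|\le\omega,\qquad s(\eta)\le\omega,\qquad\|\cK\|_2^2\le e_0+\ep .
\]

For the actual system take $\chi=\bar W-\bar W_{S'}$, which is independent of $\bar W$. Take $w=\bar W+\mathsf J\varrho$, where $\varrho=\bar A\cR B(\bar v-F(\xi))$. Then $g=h-\varrho$ and $\eta=\xi$. By Step (1), with probability bounded away from zero, this pair is good and $N\|\varrho\|^2\le\omega^4$.

The drift $\varrho$ is adapted. Switch it off when $N\int|\varrho|^2\rd t$ reaches $\omega^4$, and add it to every $W_i$. This does not change $\chi$. Girsanov's theorem and the Cauchy--Schwarz inequality give
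\[
\P\big((\chi,\bar W)\text{ is good}\big)\ge C^{-1}e^{-\omega^4}=N^{-o(1)} .
\]
Suppose that the lemma fails along a sequence $N\to\infty$. Then $\|\Delta_\cK^{-1}\|>N^{1/2+\ep}$ for every good pair.

\medskip\noindent{\bf (3) Restriction to a line.}
The identity $\Delta_\cK^{-1}=I+\Delta_\cK^{-1}\bar A\cR(I+B\cK)$ gives $\|\Delta_\cK^{-1}\|\le1+C_1\|\Delta_\cK^{-1}\bar A\cR\|$ for good pairs. The operator $\bar A\cR$ has $O(T)$ singular values above $1/(2C_1)$. So one of the corresponding unit left singular vectors $\mathsf e$ satisfies $\|\Delta_\cK^{-1}\mathsf e\|\ge N^{1/2+\ep-o(1)}$. One fixed $\mathsf e$ does so on a set of good pairs of probability $N^{-o(1)}$.

Write $\bar W=w_0+zN^{-1/2}\mathsf J\mathsf e$, where $z$ is standard normal and independent of $(\chi,w_0)$. By Fubini's theorem, we can fix $(\chi,w_0)$ so that the above holds for all $z$ in a set $\cZ\subset[-\log N,\log N]$ of Lebesgue measure
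\begin{equation}\label{big}
|\cZ|\ge N^{-o(1)} .
\end{equation}
Put $F_0(G)=F(w_0-\chi+\mathsf JG)$ and $\psi(G)=G-\bar A\cR(\rd w_0+G+BF_0(G))$. The curve $G(z)=g+zN^{-1/2}\mathsf e$ satisfies
\[
\psi(G(z))=zN^{-1/2}\mathsf e,\qquad D\psi(G(z))=\Delta_\cK .
\]
It is smooth, by the inverse function theorem. For $z\in\cZ$ we have $\|G(z)\|\le2\omega$ and $\|G'(z)\|\ge N^{\ep-o(1)}$.

\medskip\noindent{\bf (4) Covering the curve.}
Let $L=(\log N)^{1/4}$. We first show that $\Delta_0=I-\bar A\cR$ has at most $r_0=O(TL^{-1/n})$ singular values below $1/(CL)$.

Its transfer function is $(\zeta I-M)(\zeta I-A_K)^{-1}$. On the imaginary axis the inverse of this matrix is at most $CL$ in norm, outside a set $\Omega$ of measure $O(L^{-1/n})$. The map from $g\in L^2(0,T)$ to its Fourier transform on $\Omega$ has squared Hilbert--Schmidt norm $O(TL^{-1/n})$. So its norm is at most $1/2$ on a subspace of that codimension. Impose also $(\cR g)(T)=0$, so that the response to $g$ vanishes after time $T$. Plancherel's theorem then gives $\|g\|\le CL\|\Delta_0g\|$, as claimed.

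Hence there is an orthogonal projection $\mathsf P$ of rank at most $r_0$ such that, for $G,\widetilde G\in G(\cZ)$,
\begin{equation}\label{sep}
\|G-\widetilde G\|\le CL\|F_0(G)-F_0(\widetilde G)\|+\|\mathsf P(G-\widetilde G)\|+N^{-1/3}.
\end{equation}
Let $\rho_0=(\log N)^{-3}$ and $\rho_0/2\le\rho\le4\omega$. Consider a $\rho$-separated subset of $G(\cZ)$ in a ball of radius $2\rho$ about a point $G_0$. Split it into $C^{r_0}$ classes, on each of which $\mathsf PG$ varies by at most $\rho/4$. By \eqref{sep}, the values of $F_0$ in one class are $\rho'$-separated, where $\rho'=\rho/(2CL)$.

Draw $k=\lceil18\omega^2/\rho'^2\rceil$ independent samples of $(\iota,w_0-\chi+\mathsf JG+\widetilde W)$. With probability at least $1/2$, the sample mean of $\varphi^*$ lies within $\rho'/3$ of $F_0(G)$. These events are disjoint as $G$ runs through the class. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, each has probability at least $\frac14e^{-4k\rho^2/\vartheta}$ when the samples are drawn at $G_0$. So a class has at most $e^{C\omega^2L^2}$ points.

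Halving the radius of a covering therefore multiplies its size by at most $e^{C(r_0+\omega^2L^2)}$. Here $r_0=O((\log N)^{1-1/(4n)})$, and $O(\omega)$ halvings are needed. Thus $G(\cZ)$ is covered by $N^{o(1)}$ balls of radius $\rho_0$ with centres in $G(\cZ)$.

\medskip\noindent{\bf (5) Counting in one ball.}
Let $G_0=G(z_0)$ be a centre. Since $\|\cK\|_2\le C$, the invertible operator $D\psi(G_0)$ has $r\le r_0+CL^2$ singular values below $1/(CL)$. By polar decomposition there is an operator $\mathsf K$ of rank $r$, with $\|\mathsf K\|\le1$ and $\|(D\psi(G_0)+\mathsf K)^{-1}\|\le CL$. The map
\[
\Theta(g)=\psi(G_0+g)-\psi(G_0)+\mathsf Kg
\]
is holomorphic and bounded by $C\omega$ on the complex unit ball. By Cauchy's estimates and the contraction principle, it is injective on the ball of radius $1/(CL\omega)$, where $\|(D\Theta)^{-1}\|\le CL$. The image of this ball contains the ball of radius $1/(CL^2\omega)\ge2/\log N$.

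Put $a(z)=\mathsf K(G(z)-G_0)\in\operatorname{ran}\mathsf K\cong\R^r$ and $\tau(z)=(z-z_0)N^{-1/2}$. If $z\in\cZ$ and $\|G(z)-G_0\|\le\rho_0$, then $G(z)-G_0=\Theta^{-1}(a+\tau\mathsf e)$. So some coordinate satisfies $|a_j'(z)|\ge N^{\ep/2}$. Let $\cZ_j$ be the set of such $z$.

Fix $\alpha\in[-\rho_0,\rho_0]$. The points $z\in\cZ_j$ with $a_j(z)=\alpha$ give distinct zeros, of norm at most $2\rho_0$, of
\[
H(a,\tau)=\big(a-\mathsf K\Theta^{-1}(a+\tau\mathsf e),\ a_j-\alpha\big).
\]
This map is holomorphic and bounded by $1$ on the ball of radius $1/\log N$ in $\mathbb C^{r+1}$. At these zeros, the $a$-derivative of the first component has the inverse $I+\mathsf K\Delta_\cK^{-1}$. By \eqref{apriori}, its norm is at most $N^C$. The corresponding Schur complement in $DH$ is $\rd a_j/\rd\tau$, of modulus at least $1$. Hence $\|(DH)^{-1}\|\le N^{C_2}$ at these zeros.

Since $\|D^2H\|\le C(\log N)^2$ near them, they are more than $2N^{-C_2-1}$ apart. On the ball of radius $3\rho_0$, the Taylor polynomial of $H$ of degree $\lceil\log N\rceil$ approximates $H$ in $C^1$ better than any power of $1/N$. By the contraction principle, it has a nondegenerate zero within $N^{-C_2-1}$ of each of our zeros. By B\'ezout's theorem, their number is at most $\lceil\log N\rceil^{r+1}=N^{o(1)}$. The area formula now gives
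\[
N^{\ep/2}|\cZ_j|\le\int_{\cZ_j}|a_j'|\rd z=\int\#\{z\in\cZ_j:a_j(z)=\alpha\}\rd\alpha\le N^{o(1)} .
\]
Summing over $j$ and over the balls, we get $|\cZ|\le N^{-\ep/2+o(1)}$. This contradicts \eqref{big}.
\end{proof}

\subsection{The main theorem, an algorithm and an example}

\begin{theorem}\label{main}
Let {\rm(A)} and {\rm(U)} hold, and let $c,\kappa$ be given by Problem {\rm(C)}. For every $\theta>0$,
\begin{equation}\label{stair}
c(\theta-)\le\liminf_{N\to\infty}\Gamma_N\big(\tfrac\theta2\log N\big)\le\limsup_{N\to\infty}\Gamma_N\big(\tfrac\theta2\log N\big)\le c(\theta+).
\end{equation}
In particular, the limit exists and equals $c(\theta)$ except at the isolated jumps of $c$. Moreover $0<\kappa<\infty$, and
\begin{equation}\label{const}
\lim_{N\to\infty}\gamma_N\log N=2\kappa .
\end{equation}
The upper bounds are attained asymptotically by nonrandomized affine strategies which are the same for all agents.
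\end{theorem}

\begin{proof}
\noindent{\bf (1) Lower bounds.}
Let $e_0>\liminf\Gamma_N(\theta\La)$. Lemmas \ref{lin} and \ref{lower} give $c(\theta/(1+2\ep))\le e_0+\ep$ for every $\ep>0$. This proves the first inequality in \eqref{stair}. By Lemma \ref{loss}, $\liminf\La\gamma_N\ge c(\theta-)/\theta$, and the right side tends to $\kappa$ as $\theta\to\infty$.

By Lemma \ref{dich}(ii), a kernel of sufficiently small cost has $\|\Delta_\cK^{-1}\|\ge C^{-1}e^{\mu'T}$ for large $T$. By Lemma \ref{upper}, it follows that $c(\theta)>0$ for $\theta>1/\mu'$. Hence $\kappa>0$.

\medskip\noindent{\bf (2) The upper bound in \eqref{stair}.}
Let $\beta<\beta'<1$ and $T=\theta\La$. Lemma \ref{upper} gives kernels with $\|\cK\|_2^2\le c(\theta/\beta)+o(1)$ and $\|\Delta_\cK^{-1}\|^2\le N^{\beta'}$. Take $v_i(t)=\int_0^tk(t,s)\rd y_i(s)$. Since $y_i-\bar y=W_i-\bar W$, the first term of \eqref{E} contributes $(1-1/N)\|\cK\|_2^2$.

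The processes $\bar x$ and $\bar v$ are the Wiener integrals against $\bar W$ given by the operators $\cR(I+B\cK)\Delta_\cK^{-1}$ and $\cK\Delta_\cK^{-1}$. Therefore
\begin{equation}\label{small}
\E\big[\|\bar x\|^2+\|\bar v\|^2+|\bar x(T)|^2\big]\le C(1+T)N^{\beta'-1}.
\end{equation}
So the second term of \eqref{E} tends to zero. Now let $\beta\uparrow1$. Estimate \eqref{small} remains true for an initial mean with $\E|\bar x(0)|^2\le C/N$, which acts as the additional input $\bar Ae^{A_Kt}\bar x(0)$.

\medskip\noindent{\bf (3) The upper bound in \eqref{const}.}
Repeat the following cycle. Use the kernel of Step (2) for a time $\theta\La$. Then use $v_i=0$ for a time $\sqrt\La$, ending at some time $t_0$. Finally apply the pulse
\begin{equation}\label{pulse}
v_i(t_0+t)=-B^\top e^{M^\top(1-t)}\mathsf G^\dagger e^Mx_i(t_0),\quad 0\le t\le1,\qquad
\mathsf G=\int_0^1e^{Ms}BB^\top e^{M^\top s}\rd s ,
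\end{equation}
where $\dagger$ denotes the pseudo-inverse.

After the pulse, $\bar x$ equals $(I-\mathsf G\mathsf G^\dagger)e^M\bar x(t_0)$ plus a noise of variance $O(1/N)$. The first term depends only on $\bar x(t_0)$ modulo the controllable subspace. This quotient process is stable and is driven by $\bar W$ alone. So every cycle starts with $\E|\bar x|^2\le C/N$. By \eqref{small}, the second term of \eqref{E} contributes at most $N^{\beta'-1+o(1)}$ per cycle.

Let $\rho_q$ be the value of $\E\av_i|x_i-\bar x|^2$ at the start of the $q$th pulse. Since $A_K$ is Hurwitz, the pause gives $\rho_{q+1}\le C+o(1)(\rho_q+\|\cK\|_2^2)$. Hence, for large $N$, each pulse costs at most a constant $C_0$ independent of $\theta$. Thus
\[
\limsup_{N\to\infty}\La\gamma_N\le\big(c(\theta/\beta)+C_0\big)/\theta .
\]
Let $\theta\to\infty$, and then $\beta\uparrow1$. This proves \eqref{const}.
\end{proof}

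The proof yields the following design. For any $\ep>0$, its parameters can be chosen so that its long-run loss is at most $(2\kappa+\ep)/\log N$ for all large $N$.

\begin{alg}[Decentralized feedback with scheduled corrections]\
\begin{enumerate}
\item Solve \eqref{are}, and precompute the mean $x^*(t)=e^{(\widehat A+B\widehat K)t}x_0$.
\item Compute the prices of Problem (S). Choose $\theta$ large and $\beta<1$ close to $1$, and solve Problem (C) with ceiling $\beta$.
\item Build the kernel of Lemma \ref{upper}, with $\La=\frac12\log N$.
\item Agent $i$ uses $u_i=K(x_i-x^*)+\widehat Kx^*+v_i$. Here $v_i$ follows the cycle of Step (3) above, applied to $x_i-x^*$ and $y_i-\int\bar Ax^*\rd t$.
\end{enumerate}
\end{alg}

Problem (C) is elementary when all clocks have the same speed. This covers one real unstable eigenvalue, and also one unstable complex pair.

\begin{corollary}
Let {\rm(A)} and {\rm(U)} hold, with $\lambda_1=\dots=\lambda_d=\lambda$. Then
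\[
c(\theta)=p(\emptyset)\big(\lceil\lambda\theta\rceil-1\big),\qquad\gamma_N\log N\to2\lambda\,p(\emptyset).
\]
\end{corollary}

\begin{proof}
Resetting all clocks at the multiples of $1/\lambda$ gives the upper bound for $c$. Conversely, the relations $\cP_q$ used in an open interval longer than $1/\lambda$ must have empty composition. Concatenate their blocks from Lemma \ref{block}(i). Between them, use Lemma \ref{block}(ii) to align the spans of the basis vectors whose indices have survived so far. The total transfer is zero. Apply this kernel to the solutions starting from a graded basis. Bessel's inequality then gives $p(\emptyset)\le\sum_qp(\cP_q)$. Finally, $[0,\theta]$ contains $\lceil\lambda\theta\rceil-1$ disjoint such intervals.
\end{proof}

\begin{remark}
The model of \cite{Wang} also allows multiplicative noise and the mean control in the dynamics. These terms are not covered here. If the diffusion coefficient depends on $\bar x$, the quadratic variation of $x_i$ can reveal the mean, which changes the information structure. We also give no rate for the convergence in \eqref{const}.
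\end{remark}

We end with a class in which Problems (S) and (C) lead to a closed formula for any number of unstable modes.

\begin{example}\label{ex}
Let $A$ be symmetric, $\bar A=\alpha I$ and $B=R=\sigma=I$, and let (A), (U) hold. Then $M=A-P+\alpha I$ is symmetric. We show that $\kappa=2\alpha^{-2}\sum_j\lambda_j^3$, that is,
\[
\lim_{N\to\infty}\gamma_N\log N=\frac4{\alpha^2}\sum_{j=1}^d\lambda_j^3 .
\]

For the upper bound, take an orthonormal eigenbasis and control only the $j$th column, along its own direction. The problem becomes scalar. With $z=\Phi/\sqrt\cI$ and $w=V/\sqrt\cI$, it reads
\[
z'=q(z)+w,\qquad q(z)=\lambda_jz-\tfrac12\alpha^2z^3,\qquad z(0)=z_*=\sqrt{2\lambda_j}/|\alpha| ,
\]
and the action is $\int w^2\rd t$. The choice $w=-2q(z)-\ep$ brings $z$ to zero with action at most $4\int_0^{z_*}(q+\ep)\rd z$. This tends to $2\lambda_j^2/\alpha^2$ as $\ep\to0$. So clock $j$ alone can be reset for at most that price. Doing so every $1/\lambda_j$ units of time gives the upper bound.

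For the lower bound, take a competitor for $p(\cP)$ and keep only the columns in a set $J$. This does not increase the action. Put
\[
z=\Phi\cI^{-1/2},\qquad w=V\cI^{-1/2},\qquad S=zz^\top,\qquad H=2M-\alpha^2S .
\]
Then $S'=\frac12(HS+SH)+wz^\top+zw^\top$. The function $\mathcal U=2\tr(MS)-\frac{\alpha^2}2\tr S^2$ therefore satisfies
\[
\mathcal U'=\|Hz\|_2^2+2\tr(w^\top Hz)\ge-\|w\|_2^2 .
\]
Initially $S=2M/\alpha^2$ on the span of the chosen columns, so $\mathcal U=2\alpha^{-2}\sum_{i\in J}\lambda_i^2$. Let $\cP(J)$ be the set of $j$ with $(j,i)\in\cP$ for some $i\in J$. At the final time, the range of $S$ lies in $\ker\pi\oplus\operatorname{span}\{z_j':j\in\cP(J)\}$. Hence $\mathcal U\le2\alpha^{-2}\sum_{j\in\cP(J)}\lambda_j^2$ at that time, and
\[
p(\cP)\ge\frac2{\alpha^2}\Big(\sum_{i\in J}\lambda_i^2-\sum_{j\in\cP(J)}\lambda_j^2\Big).
\]

Take $J=\{i:a_i>s\}$ and integrate over $s\in[0,1]$. We find that an update lowers $2\alpha^{-2}\sum_j\lambda_j^2a_j$ by at most its price. This quantity stays bounded, and between updates it grows at the rate $2\alpha^{-2}\sum_j\lambda_j^3$. The lower bound follows.

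In the simplest case, $\rd x_i=(\alpha\bar x+u_i)\rd t+\rd W_i$ with $\alpha>1$ and running cost $\av_i(x_i^2+u_i^2)$, we have $M=\alpha-1$. The limiting loss jumps by $2(\alpha-1)^2/\alpha^2$ each time the horizon passes a positive multiple of $\frac{\log N}{2(\alpha-1)}$, and
\[
\gamma_N\sim\frac{4(\alpha-1)^3}{\alpha^2\log N}.
\]
\end{example}

\end{document}
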